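\documentclass[conference,twocolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cY}{\mathcal{Y}}
\allowdisplaybreaks

\begin{document}

\title{Approaching the Storage-Computation-Communication Tradeoff at Sublinear Storage with $K^{c^{o(1)}}$ Files}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a MapReduce system with $K$ nodes, integer computation load $c$, and storage space $r=o(K)$, the optimal communication load is about $1/c$. For a large fixed $c$, the known schemes that come close to this value need $K^{(1-o(1))c}$ input files. We prove that $K^{c^{O(1/\log\log c)}}$ files suffice. For every large integer $c$ and every $K>c$, a scheme with this many files has storage space and computation load at most $c$, and communication load at most $(1+1/\log c)/c$. It is within a factor $1+o(1)$ of the optimal tradeoff whenever $c\to\infty$ and $r/K\to0$. A variant has load $O((\log c)/c)$ with $K^{O(\log^6c)}$ files. We also show that, for fixed $c$ and growing $K$, neither result is possible with one-shot decoding, which includes all schemes based on placement delivery arrays.
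\end{abstract}

\section{Introduction}

MapReduce \cite{MapReduce} evaluates $K$ output functions of $N$ input files on $K$ nodes. Each file contributes one \emph{intermediate value} (IVA) to each function, and the node in charge of a function has to collect all of its IVAs. Li \emph{et al.} \cite{Li} showed that replicating the files allows this exchange to be coded, which divides its cost by the replication factor. Ezzeldin \emph{et al.} \cite{Ezzeldin} and Yan, Yang, and Wigger \cite{D3C} then separated the storage space $r$ from the computation load $c$. The optimal communication load $L^*(r,c)$ for independent uniform IVAs was determined in \cite[Theorem~1]{YYW}. The formula implies that, for $1\le c\le r<K$,
\begin{equation}\label{eq:opt}
L^*(r,c)\ge\frac1c\Big(1-\frac rK\Big)^2 .
\end{equation}
For integer $c$, the scheme of \cite{Li} has load $(1-c/K)/c$. Hence the optimum is $(1+o(1))/c$ when $r=o(K)$.

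This tradeoff lets $N$ be arbitrarily large, and \cite[Remark~1]{YYW} singles out the number of files as an obstacle to using it. The scheme of \cite{Li} takes $\binom Kc$ files. Resolvable designs \cite{KR} reach the load $(1-c/K)/(c-1)$ with $(K/c)^{c-1}$ files when $c$ divides $K$. Related savings were obtained from hypercubes \cite{WCJ} and from placement delivery arrays (PDAs) \cite{PDA,YYWfull}. In coded caching the same quantity is called subpacketization. There, hypergraphs \cite{SZG}, Ruzsa--Szemer\'edi graphs \cite{STD}, and projective geometries \cite{CKSM} give smaller subpacketization at a higher load. Recent work includes load-preserving reductions \cite{ZCJ}, which are by constant factors when the storage is small, and converse bounds for PDAs \cite{CHWW}.

These constructions are \emph{one-shot}: a node obtains each missing packet from a single transmitted XOR. For a large fixed $c$ and growing $K$, one-shot schemes with nearly optimal load need $K^{(1-o(1))c}$ files (Theorem~\ref{thm:oneshot}). In other words, each additional unit of coding gain multiplies the number of files by about $K$.

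In this paper we show that this price is not intrinsic to the tradeoff. If the nodes combine many transmissions when decoding, the exponent of $K$ drops from $(1-o(1))c$ to $c^{o(1)}$, while the load remains $(1+o(1))/c$.

We code over $\F_2$ and place the files along lines over a field of odd order. The idea of playing two characteristics against each other on set intersections comes from Frankl and Wilson \cite{FW} and Alon \cite{Alon}. It was brought to index coding by Lubetzky and Stav \cite{LS}, and it also underlies matching vector codes \cite{Efremenko}. Our placement generalizes those of \cite{KR,WCJ}, and our transmissions are indexed by subsets as in \cite{MN}. The rank estimate we need is close to Wilson's formula for inclusion matrices \cite{Wilson}, although we prove it directly. The main difficulty is to keep the leading constant of the load equal to one. This requires each node to use almost all of the dimensions available to it, and is the purpose of Lemmas~\ref{lem:filter} and~\ref{lem:template}.

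\emph{Notations:} We write $[n]=\{1,\dots,n\}$, $\F_q$ for the field with $q$ elements, $\langle\cdot,\cdot\rangle$ for the standard bilinear form, and $\oplus$ for bitwise XOR. Logarithms are to base $2$. Constants in $O(\cdot)$ are absolute.

\section{System Model}\label{sec:model}

We use the model of \cite{YYW}. File $n\in[N]$ determines $K$ IVAs $v_{1,n},\dots,v_{K,n}$ of $T$ bits each, and node $k\in[K]$ needs $v_{k,1},\dots,v_{k,N}$. A \emph{scheme} has three phases.

1) \textbf{Map Phase:} Node $k$ stores a set $\mathcal M_k$ of files and computes a set $\mathcal C_k$ of IVAs of these files.

2) \textbf{Shuffle Phase:} Node $k$ broadcasts $l_k$ bits that depend only on $\mathcal C_k$.

3) \textbf{Reduce Phase:} Node $k$ recovers the IVAs it needs from $\mathcal C_k$ and the broadcasts, whatever their values.

\begin{definition}
The storage space, the computation load, and the communication load of a scheme are, respectively,
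\[
\frac{\sum_k|\mathcal M_k|}{N},\qquad
\frac{\sum_k|\mathcal C_k|}{NK},\qquad
L=\frac{\sum_k l_k}{NKT}.
\]
\end{definition}

Thus $L^*(r,c)$ is the least communication load that can be approached with storage space $r$ and computation load $c$ when $N$ is unrestricted.

\begin{definition}
A scheme is \emph{one-shot} if it has the following form. Every IVA is cut into $J$ equal packets, for some $J$, and every transmission is an XOR of packets. Each packet that a node needs and has not computed occurs in a transmission whose other terms that node has all computed.
\end{definition}

\section{Main Result}\label{sec:result}

\begin{theorem}\label{thm:main}
There are absolute constants $c_0$ and $C$ such that, for all integers $K>c\ge c_0$, there is a scheme with storage space and computation load at most $c$ for which
\begin{equation}\label{eq:main}
L\le\frac1c\Big(1+\frac1{\log c}\Big),\qquad
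N\le K^{\,c^{C/\log\log c}} .
\end{equation}
Consequently, for every $r\in[c,K)$,
\begin{equation}\label{eq:ratio}
\frac{L}{L^*(r,c)}\le\frac{1+1/\log c}{(1-r/K)^2}.
\end{equation}
\end{theorem}

The exponent becomes polylogarithmic if a logarithmic loss in the load is allowed.

\begin{theorem}\label{thm:log}
There are absolute constants $c_0$ and $C$ such that, for all integers $K>c\ge c_0$ and every power of two $G\in[2,\log c]$, there is a scheme with storage space and computation load at most $c$ for which
\[
L\le\frac{8G}{c},\qquad N\le K^{\,CG^6c^{1/G}} .
\]
The largest such $G$ gives $L\le8(\log c)/c$ and $N\le K^{O(\log^6c)}$.
\end{theorem}

\begin{theorem}\label{thm:oneshot}
Let $j\ge1$ be an integer, $0<\eta<1/j$, and $K\ge4r/\eta$. Every one-shot scheme with storage space at most $r$ and $L\le1/j-\eta$ satisfies
\[
N\ge\bigg(\frac{\eta}{4(j+1)}\Big(\frac{\eta}{4r}\Big)^{j+1}K\bigg)^{j}.
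\]
\end{theorem}

Theorems~\ref{thm:main} and~\ref{thm:log} are proved in Section~\ref{sec:ach}, and Theorem~\ref{thm:oneshot} in Section~\ref{sec:converse}.

To compare them, fix a large $c$ and any $r\ge c$, and let $K\to\infty$. A one-shot scheme with the load in \eqref{eq:main} needs an exponent of at least $\lfloor c-c/\log c\rfloor$, against $c^{o(1)}$ in Theorem~\ref{thm:main}. A one-shot scheme with load $8(\log c)/c$ needs an exponent of order $c/\log c$, against $O(\log^6c)$ in Theorem~\ref{thm:log}.

\begin{remark}
Our schemes only take XORs of whole IVAs, so they work for every $T\ge1$. A node computes all IVAs of the files it stores, so the results also hold in the model of \cite{Li}. When $K$ is prime, all nodes store, compute, and transmit equal amounts. In that case, read $v_{k,n}$ as the $n$th packet of the file requested by user $k$. Theorem~\ref{thm:main} then gives a coded caching scheme, with or without a server, with cache fraction at most $c/K$, rate at most $(1+1/\log c)K/c$, and subpacketization $K^{c^{o(1)}}$.
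\end{remark}

\begin{remark}
The results are asymptotic, and the constants in our proofs are far from practical. The bound \eqref{eq:ratio} tends to $1$ only if $c\to\infty$ and $r/K\to0$. As in \cite{YYW}, the computation load counts IVAs and not the XORs of the shuffle.
\end{remark}

\section{Achievability}\label{sec:ach}

We first design a broadcast code whose size does not depend on $K$, and then run many copies of it on the $K$ nodes.

\begin{definition}
A \emph{template} consists of a finite set of \emph{roles}, a finite set $\cE$ of \emph{messages} with values $W_f\in\F_2^T$, $f\in\cE$, and a list of $\rho$ XORs of these values. Each message $f$ has a receiving role $u(f)$ and a set $\cT(f)$ of other roles that know it. We require that each $W_f$ be an XOR of members of the list and of messages known to $u(f)$.

A \emph{labelling} of dimension $d$ over $\F_q$ assigns vectors $\ell_u,p_f\in\F_q^d$ to the roles and the messages so that, for all $f$,
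\begin{equation}\label{eq:label}
\langle\ell_{u(f)},p_f\rangle\ne0,\qquad
\langle\ell_u,p_f\rangle=0\quad\forall\,u\in\cT(f).
\end{equation}
\end{definition}

Our templates are built from spaces of binary polynomials. Fix integers $m,t\ge1$ and $e\ge0$. Put $M=tm$ and $E=te$, and divide $[M]$ into $t$ blocks of size $m$. A \emph{pattern} is a set $z\subseteq[M]$, and $z_i$ denotes its part in block $i$. A pattern is \emph{high} if $|z_i|>e$ for all $i$. Let $\cP$ be the set of patterns with exactly $e$ elements in every block. A \emph{form} is a vector $\lambda\in\F_2^{\cP}$, and its value at a pattern $z$ is
\[
\lambda(z)\triangleq\sum_{P\in\cP:\,P\subseteq z}\lambda_P\ \in\F_2 .
\]

\begin{definition}
A \emph{filter} with parameters $(m,e,t)$, integer \emph{gap} $\Gamma\ge1$, and \emph{rate} $\beta>0$ is a space $\cL$ of forms of dimension $\beta|\cP|$ such that:
\begin{itemize}
\item[(F1)] every $\lambda\in\cL$ vanishes on all high patterns of size less than $E+\Gamma$;
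\item[(F2)] no nonzero $\lambda\in\cL$ vanishes on all high patterns.
\end{itemize}
\end{definition}

The load will be about $1/(\beta c)$, and the exponent of $K$ will be governed by $c^{t/\Gamma}$. We therefore need $\beta\to1$ and $\Gamma/t\to\infty$ at the same time.

\subsection{Auxiliary Lemmas}

We use three lemmas. Lemmas~\ref{lem:filter} and~\ref{lem:template} are proved in Sections~\ref{sec:filter} and~\ref{sec:template}.

\begin{lemma}\label{lem:filter}
Let $S\ge1$ be an integer, $G=2^S$, and $m=16G^2+1$.
\begin{itemize}
\item[(a)] For all positive integers $t$ and $\Gamma\le tS/8$, and a suitable $e$, there is a filter with parameters $(m,e,t)$, gap $\Gamma$, and rate
\[
\beta\ge1-\exp\big(-tS^2/(32G^2)\big).
\]
\item[(b)] For a suitable $e$, there is a filter with parameters $(m,e,1)$, gap $G$, and rate $\beta\ge1/(2G)$.
\end{itemize}
\end{lemma}

\begin{lemma}\label{lem:template}
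Suppose there is a filter with parameters $(m,e,t)$, gap $\Gamma$, and rate $\beta$. Let $0<\epsilon\le1/12$, let $c\ge\epsilon^{-3}$ be an integer, and put $a=\lceil M^2/\epsilon\rceil$, $b=a+M$, and
\begin{equation}\label{eq:omega}
\omega=\Big\lceil Mb\cdot\max\big\{1/\epsilon,\ (c/\epsilon)^{1/\Gamma}\big\}\Big\rceil .
\end{equation}
Then there is a template with $|\cT(f)|\le c-1$ for all $f$, with $1\le\rho\le2^\omega$, and with
\[
(1-6\epsilon)\beta c\rho\le|\cE|\le c\rho .
\]
It has a labelling of dimension $(\omega+1)^t$ over $\F_q$ for every prime $q>m$.
\end{lemma}

\begin{lemma}\label{lem:lift}
Suppose a template with $|\cT(f)|\le c-1$ for all $f$ has a labelling of dimension $d$ over $\F_q$, where $q\ge K$. Then there is a scheme for $K$ nodes with storage space and computation load at most $c$, and
\[
N=|\cE|\,q^d,\qquad L=\frac qK\cdot\frac{\rho}{|\cE|}.
\]
\end{lemma}

\begin{IEEEproof}
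Identify the nodes with $K$ elements of $\F_q$. Let $\nu$ be any map from $\F_q$ to the nodes that fixes each node. For every $(x_0,x)\in\F_q\times\F_q^d$, we run one copy of the template. Its sender is node $\nu(x_0)$, and its role $u$ is played by node $\nu(x_0+\langle\ell_u,x\rangle)$. A node may play several roles.

The files are indexed by the triples $n=(f,x_0,\mathcal D)$, where $f\in\cE$, $x_0\in\F_q$, and $\mathcal D$ is an affine line in $\F_q^d$ with direction $p_f$. There are $|\cE|q^d$ such triples. File $n$ is stored at the nodes
\[
\nu(x_0)\quad\text{and}\quad\nu(x_0+\langle\ell_u,x\rangle),\ \ u\in\cT(f),
\]
where $x\in\mathcal D$. By \eqref{eq:label}, these nodes do not depend on the choice of $x$. There are at most $c$ of them, and each computes all $K$ IVAs of the file. So the storage space and the computation load are at most $c$.

Again by \eqref{eq:label}, for each node $k$ there is exactly one $x\in\mathcal D$ with $x_0+\langle\ell_{u(f)},x\rangle=k$. Let $v_{k,n}$ be the value of message $f$ in copy $(x_0,x)$. The message $f$ and the copy $(x_0,x)$ determine both $n$ and $k$, so no message is given two values. Messages that are given no value are set to zero.

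The sender of a copy knows all of its messages and broadcasts the $\rho$ XORs. The node playing role $u$ knows every message $f$ with $u\in\cT(f)$, so it can decode the messages addressed to $u$. In the copy that carries $v_{k,n}$, the receiving role is played by node $k$. Hence every IVA is delivered. In total $q^{d+1}\rho T$ bits are sent, which gives the stated load.
\end{IEEEproof}

When $q=K$ is prime, the shift $x_0\mapsto x_0+1$ maps the scheme to itself and permutes the nodes cyclically. This gives the balance claimed in Remark~1.

\subsection{Proofs of Theorems \ref{thm:main} and \ref{thm:log}}

Let $q$ be the least prime with $q\ge K$. Every interval $[x-x^{0.525},x]$ with $x$ large contains a prime \cite{BHP}. Since $K>c$, for large $c$ we have $q/K\le1+c^{-0.4}\le2$.

In both applications below, $c>m$ and $c\ge\epsilon^{-3}$ once $c$ is large. Lemmas~\ref{lem:template} and~\ref{lem:lift} then give a scheme with
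\begin{equation}\label{eq:load}
L\le\frac{1+c^{-0.4}}{(1-6\epsilon)\beta c}
\end{equation}
and, writing $d=(\omega+1)^t$,
\begin{equation}\label{eq:files}
N\le c\,2^\omega(2K)^d\le K(4K)^d\le K^{3d}.
\end{equation}

For Theorem~\ref{thm:main}, put $\Lambda=\log c$ and apply Lemma~\ref{lem:filter}(a) with
\[
S=\Big\lfloor\frac{\log\Lambda}{4}\Big\rfloor,\qquad
\Gamma=\Big\lceil\frac{\Lambda}{\log\Lambda}\Big\rceil,\qquad
t=\Big\lceil\frac{8\Gamma}{S}\Big\rceil .
\]
Take $\epsilon=1/(10\Lambda)$. We have $G\le\Lambda^{1/4}$ and $t=\Theta(\Lambda/\log^2\Lambda)$, so $tS^2/G^2=\Omega(\Lambda^{1/2})$. Hence $\beta\ge1-\epsilon$ for large $c$, and \eqref{eq:load} yields
\[
L\le\frac{1+c^{-0.4}}{(1-0.7/\Lambda)\,c}\le\frac1c\Big(1+\frac1\Lambda\Big).
\]
Moreover, $M=tm=O(\Lambda^{3/2})$ and $(c/\epsilon)^{1/\Gamma}\le10\Lambda^2$. Thus $\omega=\Lambda^{O(1)}$, and
\[
\log d=t\log(\omega+1)=O(\Lambda/\log\Lambda).
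\]
With \eqref{eq:files}, this proves \eqref{eq:main}. Inequality \eqref{eq:ratio} follows from \eqref{eq:opt}.

For Theorem~\ref{thm:log}, apply Lemma~\ref{lem:filter}(b) and take $\epsilon=1/12$. Then \eqref{eq:load} gives $L\le8G/c$. Here $M=O(G^2)$ and $b=O(G^4)$, so $d=\omega+1=O(G^6c^{1/G})$. If $G>\frac12\log c$, then $c^{1/G}<4$, which gives the last assertion.

\subsection{Proof of Lemma \ref{lem:filter}}\label{sec:filter}

We first consider a single block. Let $\cF_e$ be the space of forms with parameters $(m,e,1)$, which has dimension $\binom me$. For $s\ge0$, define
\[
\cF_e^s\triangleq\{\lambda\in\cF_e:\lambda(z)=0\text{ if }e<|z|<e+2^s\}.
\]
Then $\cF_e=\cF_e^0\supseteq\cF_e^1\supseteq\cdots$. We will show that, on average over $e$, the space $\cF_e^s$ keeps a fraction at least $2^{-s-1}$ of the dimension. As in the St.~Petersburg game, every scale $s$ then adds a constant to the mean gap.

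\emph{Step 1: A recursion for the dimensions.}
Let $\lambda\in\cF_e$, $|z|=e+i$, and $0\le j\le i$. Each $e$-subset of $z$ lies in $\binom ij$ subsets of $z$ of size $e+j$. Therefore
\begin{equation}\label{eq:count}
\sum_{Q\subseteq z:\,|Q|=e+j}\lambda(Q)=\binom ij\lambda(z).
\end{equation}
Since $(1+X)^{2^s}=1+X^{2^s}$ over $\F_2$, the number $\binom{2^s+j}{j}=\binom{2^s+j}{2^s}$ is odd for $0\le j<2^s$ and even for $j=2^s$.

Let $\lambda\in\cF_e^s$. Apply \eqref{eq:count} with $i=2^s+j$ and $0<j<2^s$. The left side is zero, so
\begin{equation}\label{eq:auto}
\lambda(z)=0\quad\text{if }e+2^s<|z|<e+2^{s+1}.
\end{equation}
It follows that, for every $e$,
\begin{equation}\label{eq:next}
\cF_e^{s+1}=\{\lambda\in\cF_e^s:\lambda(z)=0\text{ if }|z|=e+2^s\}.
\end{equation}

Define a linear map $\partial:\cF_e^s\to\cF_{e+2^s}$ by $(\partial\lambda)_Q=\lambda(Q)$. By \eqref{eq:next}, its kernel is $\cF_e^{s+1}$. For $|z|=e+2^s+j$, identity \eqref{eq:count} gives
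\[
(\partial\lambda)(z)=\binom{2^s+j}{2^s}\lambda(z).
\]
This is zero for $0<j<2^s$ by \eqref{eq:auto}, and for $j=2^s$ because the coefficient is even. By \eqref{eq:next} with $e+2^s$ in place of $e$, the image of $\partial$ lies in $\cF^{s+1}_{e+2^s}$. We conclude that
\begin{equation}\label{eq:rec}
\dim\cF_e^s\le\dim\cF_e^{s+1}+\dim\cF_{e+2^s}^{s+1}.
\end{equation}

\emph{Step 2: Averaging over $e$.}
Put $\Phi_s(x)=\sum_{0\le e<x}\dim\cF_e^s$. Summing \eqref{eq:rec} gives $\Phi_s(x)\le2\Phi_{s+1}(x+2^s)$. Iterating this, for $s\le S$ we obtain
\begin{align*}
2^s\Phi_s(m/2)&\ge\Phi_0(m/2-2^s)\\
&\overset{(a)}{\ge}2^{m-1}-2^s\cdot\frac{2^m}{\sqrt m}\overset{(b)}{\ge}2^{m-2},
\end{align*}
where $(a)$ holds because $m$ is odd and $\binom me\le2^m/\sqrt m$, and $(b)$ holds because $\sqrt m>4G$. Draw $e$ from $\{0,\dots,(m-1)/2\}$ with probabilities $\binom me/2^{m-1}$. Then
\begin{equation}\label{eq:avg}
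\mathbb E\bigg[\frac{\dim\cF_e^s}{\binom me}\bigg]\ge2^{-s-1},\qquad s\le S.
\end{equation}

For each $e<m/2$, choose a basis of $\cF_e$ that contains a basis of each of $\cF_e^1,\dots,\cF_e^S$. The \emph{depth} of a basis form $\lambda$ is $\gamma(\lambda)=2^s$, where $s\le S$ is largest with $\lambda\in\cF_e^s$. The mean depth of the basis forms is
\[
1+\sum_{s=1}^S2^{s-1}\,\frac{\dim\cF_e^s}{\binom me}.
\]
By \eqref{eq:avg}, this is at least $S/4$ for some $e<m/2$. We use that $e$ for part (a). Also by \eqref{eq:avg}, for some $e<m/2$ a fraction at least $1/(2G)$ of the basis forms have depth $G$. We use that $e$ for part (b).

\emph{Step 3: Several blocks.}
Given basis forms $\lambda_1,\dots,\lambda_t$, their tensor product is a form with parameters $(m,e,t)$. Its value at $z$ is $\prod_i\lambda_i(z_i)$. These products are a basis of $\F_2^{\cP}$. Let $\cL$ be the span of those with $\sum_i\gamma(\lambda_i)\ge\Gamma$. Its rate is
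\[
\beta=\Pr[\gamma_1+\dots+\gamma_t\ge\Gamma],
\]
where $\gamma_1,\dots,\gamma_t$ are the depths of independent uniformly chosen basis forms. In part (a), they lie in $[1,G]$ and have mean at least $S/4$. Since $\Gamma\le tS/8$, Hoeffding's inequality gives
\[
1-\beta\le\exp\Big(-\frac{2(tS/8)^2}{tG^2}\Big)=\exp\Big(-\frac{tS^2}{32G^2}\Big).
\]
In part (b), $t=1$ and $\Gamma=G$, so $\beta\ge1/(2G)$.

To verify (F1), suppose that one of the chosen products is nonzero at a high pattern $z$. Then $\lambda_i(z_i)\ne0$ and $|z_i|>e$, so $|z_i|\ge e+\gamma(\lambda_i)$ for every $i$. Hence $|z|\ge E+\Gamma$.

To verify (F2), let $\lambda\in\cF_e$ and let $P\subseteq[m]$ have size $e$. Then
\[
\sum_{Q\subseteq P}\lambda\big(Q\cup([m]\setminus P)\big)=\lambda_P,
\]
because each coefficient $\lambda_{P'}$ is counted $2^{|P\setminus P'|}$ times on the left. All patterns in this sum have size at least $m-e>e$. So, in one block, evaluation on the patterns of size greater than $e$ is an injective linear map. Evaluation on the high patterns of $t$ blocks is the $t$-fold tensor power of this map, and is therefore injective too. This proves the lemma.

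\subsection{Proof of Lemma \ref{lem:template}}\label{sec:template}

Let $\cL$ be the filter. By (F2), there is a set $\cY$ of $\beta|\cP|$ high patterns such that evaluation on $\cY$ is a bijection from $\cL$ to $\F_2^{\cY}$. Call a pattern \emph{active} if some form in $\cL$ is nonzero on it. Every active pattern contains a member of $\cP$.

Define
\[
\theta\triangleq|\cP|\Big(\frac b\omega\Big)^E,\qquad
R\triangleq\Big\lfloor\frac{(1-\epsilon)c}{\theta}\Big\rfloor .
\]
Since $|\cP|\le M^E$, we have $\theta\le1$ by \eqref{eq:omega}. As $\epsilon c\ge1$, it follows that
\begin{equation}\label{eq:R}
(1-2\epsilon)c\le R\theta\le(1-\epsilon)c .
\end{equation}

\emph{Step 1: Construction.}
The set of roles is $[R]$. For each role $u$, draw an injection $A_u:[M]\to[\omega]$, uniformly and independently. For $B\subseteq[\omega]$, let $z^u(B)=A_u^{-1}(B)$ be the pattern that $B$ induces on role $u$.

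The candidate messages are the triples $f=(u,Y,y)$, where $u\in[R]$, $y\in\cY$, and $Y$ is an $a$-subset of $[\omega]\setminus A_u([M])$. For such a triple, put $u(f)=u$ and
\begin{align*}
B_f&\triangleq Y\cup A_u(y),\\
\cT(f)&\triangleq\{u'\ne u:z^{u'}(B_f)\text{ is active}\}.
\end{align*}
Note that $|B_f|\le b$ and $z^u(B_f)=y$. The list of XORs is
\[
X_Z\triangleq\bigoplus_{f:\,Z\subseteq B_f}W_f,\qquad Z\subseteq[\omega],\ |Z|=a+E .
\]
Thus $\rho=\binom{\omega}{a+E}$, which lies between $1$ and $2^\omega$.

\emph{Step 2: Decoding.}
To decode $f=(u,Y,y)$, take the form $\lambda\in\cL$ that equals $1$ at $y$ and $0$ on the rest of $\cY$. Role $u$ computes
\begin{equation}\label{eq:decode}
\bigoplus_{P\in\cP}\lambda_PX_{Y\cup A_u(P)}
=\bigoplus_{f':\,Y\subseteq B_{f'}}\lambda\big(z^u(B_{f'})\big)W_{f'} .
\end{equation}
Consider a message $f'$ with a nonzero coefficient on the right. If $u(f')\ne u$, then $u\in\cT(f')$, so $u$ knows $W_{f'}$ and can cancel it. Otherwise $f'=(u,Y',y')$. Then $Y\subseteq B_{f'}\setminus A_u([M])=Y'$, so $Y'=Y$. The coefficient is $\lambda(y')$, which equals $1$ exactly when $y'=y$. Hence only $W_f$ remains.

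Decoding stays valid if some messages are deleted, since this amounts to setting their values to zero.

\emph{Step 3: Deletion.}
Delete a candidate $f$ if
\begin{itemize}
\item[(i)] $|\cT(f)|\ge c$, or
\item[(ii)] $|z^{u'}(B_f)|\ge E+\Gamma$ for some $u'\in\cT(f)$.
\end{itemize}
Condition on $A_u$, and fix a candidate $f$ addressed to $u$. For $u'\ne u$ and any $Q\subseteq[M]$,
\[
\Pr\big[Q\subseteq z^{u'}(B_f)\big]\le(b/\omega)^{|Q|}.
\]
So the events $u'\in\cT(f)$ have probability at most $\theta$, and they are independent. By \eqref{eq:R}, $|\cT(f)|$ has mean at most $(1-\epsilon)c$ and variance at most $c$. By Chebyshev's inequality, (i) has probability at most $1/(\epsilon^2c)\le\epsilon$.

In case (ii), some pattern $z^{u'}(B_f)$ with $u'\ne u$ contains a member of $\cP$ and $\Gamma$ further elements. By \eqref{eq:omega} and \eqref{eq:R}, this has probability at most
\[
R\,|\cP|\,M^\Gamma\Big(\frac b\omega\Big)^{E+\Gamma}
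=R\theta\Big(\frac{Mb}{\omega}\Big)^{\Gamma}\le\epsilon .
\]

The number of candidates is $R\binom{\omega-M}{a}\beta|\cP|$ for every choice of the injections. We can therefore fix injections for which a fraction at least $1-2\epsilon$ of the candidates survive. Let $\cE$ be the set of survivors.

\emph{Step 4: Counting.}
A uniform $a$-subset of $[\omega]$ meets a given $M$-set with probability at most $Ma/\omega\le\epsilon$. Also, $\binom{\omega}{a+E}\le\binom\omega a(\omega/a)^E$ and $(a/b)^E\ge1-EM/b\ge1-\epsilon$. Together these give
\[
\frac{\binom{\omega-M}{a}}{\binom{\omega}{a+E}}
\ge(1-\epsilon)\Big(\frac a\omega\Big)^E
\ge(1-\epsilon)^2\Big(\frac b\omega\Big)^E .
\]
Using \eqref{eq:R}, we obtain
\[
\frac{|\cE|}{\rho}\ge(1-2\epsilon)(1-\epsilon)^2\beta R\theta\ge(1-6\epsilon)\beta c .
\]
If more than $c\rho$ messages remain, keep only $c\rho$ of them.

\emph{Step 5: Labelling.}
Let $A_{u,i}$ be the image of block $i$ under $A_u$, and let $\mathbf 1_B\in\F_q^\omega$ be the indicator vector of a set $B$. Define
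\[
\ell_u\triangleq\bigotimes_{i=1}^t(\mathbf 1_{A_{u,i}},-e),\qquad
p_f\triangleq(\mathbf 1_{B_f},1)^{\otimes t}.
\]
These vectors have dimension $(\omega+1)^t$. With $z=z^u(B_f)$,
\begin{equation}\label{eq:prod}
\langle\ell_u,p_f\rangle=\prod_{i=1}^t\big(|z_i|-e\big)\pmod q .
\end{equation}

If $u=u(f)$, then $z$ is high. Each factor in \eqref{eq:prod} lies in $[1,m]$, so the product is nonzero modulo any prime $q>m$.

If $u\in\cT(f)$, then $z$ is active, so $|z_i|\ge e$ for all $i$. Since $f$ survived rule (ii), $|z|<E+\Gamma$. By (F1), $z$ is not high. Hence $|z_i|=e$ for some $i$, and the product is zero. This establishes \eqref{eq:label} and proves the lemma.

\begin{remark}
The labelling has to use a different characteristic from the code. For $f,f'\in\cE$, let $D_{f,f'}$ be the coefficient of $W_{f'}$ in the combination of XORs that is used to decode $f$. The matrix $D$ has rank at most $\rho$ over $\F_2$. Suppose there were a labelling of dimension $d$ in characteristic $2$. The entrywise product of $D$ and $(\langle\ell_{u(f)},p_{f'}\rangle)_{f,f'}$ would then be an invertible diagonal matrix of rank at most $\rho d$. This would force $d\ge|\cE|/\rho$, so the exponent would again be as large as the coding gain.
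\end{remark}

\section{Converse for One-Shot Schemes}\label{sec:converse}

We now prove Theorem~\ref{thm:oneshot}. Call a file \emph{light} if it is stored at no more than $\Delta\triangleq4r/\eta$ nodes. At most $\eta N/4$ files are not light. Consider the packets of the IVAs $v_{k,n}$ such that file $n$ is light and is not stored at node $k$. Since $r/K\le\eta/4$, there are at least $(1-\eta/2)NKJ$ such packets. Assign each of them to one transmission from which it is decoded.

There are $LNKJ$ transmissions. Those with at most $j$ assigned packets account for at most $jLNKJ\le(1-\eta)NKJ$ packets. So at least $\eta NKJ/2$ packets are assigned to the other transmissions. Within each of these, form as many disjoint ordered groups of $j+1$ assigned packets as possible. This covers at least half of its assigned packets. The number of groups is therefore at least $\kappa NKJ$, where $\kappa\triangleq\eta/(4(j+1))$.

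Choose a group uniformly at random, and let its packets belong to the IVAs $v_{k_0,n_0},\dots,v_{k_j,n_j}$. Each IVA has only $J$ packets, so $(k_i,n_i)$ takes any given value with probability at most $1/(\kappa NK)$. Since $H(n_i)\le\log N$,
\begin{equation}\label{eq:H1}
H(k_i\mid n_i)\ge\log(\kappa K).
\end{equation}
Write $k_{-i}=(k_l)_{l\ne i}$. By the one-shot property, every node in $k_{-i}$ stores the light file $n_i$. Hence
\begin{equation}\label{eq:H2}
H(k_{-i}\mid n_i)\le j\log\Delta .
\end{equation}
It follows that
\begin{align*}
\log N+j\log\Delta
&\overset{(a)}{\ge}H(k_1,\dots,k_j)\\
&\overset{(b)}{\ge}\sum_{i=1}^jH(k_i\mid k_{-i},n_i)\\
&\ge\sum_{i=1}^j\big(H(k_i\mid n_i)-H(k_{-i}\mid n_i)\big)\\
&\overset{(c)}{\ge}j\log(\kappa K)-j^2\log\Delta ,
\end{align*}
where $(a)$ uses \eqref{eq:H2} with $i=0$; $(b)$ uses the chain rule and the fact that conditioning reduces entropy; and $(c)$ uses \eqref{eq:H1} and \eqref{eq:H2}. Thus $N\ge(\kappa K/\Delta^{j+1})^j$, as claimed.

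\section{Conclusion}

For $c\to\infty$ and $r=o(K)$, the optimal storage-computation-communication tradeoff can be approached within a factor $1+o(1)$ using $K^{c^{o(1)}}$ files. One-shot schemes need an exponent of $(1-o(1))c$ for the same load when $K$ is large enough in terms of $r$. We have not determined the smallest exponent for general schemes. In particular, we do not know whether the polylogarithmic exponent of Theorem~\ref{thm:log} can be combined with the load of Theorem~\ref{thm:main}.

\begin{thebibliography}{99}

\bibitem{MapReduce} J. Dean and S. Ghemawat, ``MapReduce: Simplified data processing on large clusters,'' in \emph{Proc. USENIX OSDI}, 2004.

\bibitem{Li} S. Li, M. A. Maddah-Ali, Q. Yu, and A. S. Avestimehr, ``A fundamental tradeoff between computation and communication in distributed computing,'' \emph{IEEE Trans. Inf. Theory}, vol. 64, no. 1, 2018.

\bibitem{Ezzeldin} Y. H. Ezzeldin, M. Karmoose, and C. Fragouli, ``Communication vs distributed computation: An alternative trade-off curve,'' in \emph{Proc. IEEE ITW}, 2017.

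\bibitem{D3C} Q. Yan, S. Yang, and M. Wigger, ``A storage-computation-communication tradeoff for distributed computing,'' in \emph{Proc. ISWCS}, 2018.

\bibitem{YYW} Q. Yan, S. Yang, and M. Wigger, ``Storage, computation, and communication: A fundamental tradeoff in distributed computing,'' arXiv:1806.07565, 2018.

\bibitem{KR} K. Konstantinidis and A. Ramamoorthy, ``Resolvable designs for speeding up distributed computing,'' \emph{IEEE/ACM Trans. Netw.}, vol. 28, 2020.

\bibitem{WCJ} N. Woolsey, R.-R. Chen, and M. Ji, ``A new combinatorial design of coded distributed computing,'' in \emph{Proc. IEEE ISIT}, 2018.

\bibitem{PDA} Q. Yan, M. Cheng, X. Tang, and Q. Chen, ``On the placement delivery array design for centralized coded caching scheme,'' \emph{IEEE Trans. Inf. Theory}, vol. 63, 2017.

\bibitem{YYWfull} Q. Yan, S. Yang, and M. Wigger, ``Storage-computation-communication tradeoff in distributed computing: Fundamental limits and complexity,'' \emph{IEEE Trans. Inf. Theory}, vol. 68, 2022.

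\bibitem{SZG} C. Shangguan, Y. Zhang, and G. Ge, ``Centralized coded caching schemes: A hypergraph theoretical approach,'' \emph{IEEE Trans. Inf. Theory}, vol. 64, 2018.

\bibitem{STD} K. Shanmugam, A. M. Tulino, and A. G. Dimakis, ``Coded caching with linear subpacketization is possible using Ruzsa--Szemer\'edi graphs,'' in \emph{Proc. IEEE ISIT}, 2017.

\bibitem{CKSM} H. H. S. Chittoor, P. Krishnan, K. V. Sushena Sree, and B. Mamillapalli, ``Subexponential and linear subpacketization coded caching via projective geometry,'' \emph{IEEE Trans. Inf. Theory}, vol. 67, 2021.

\bibitem{ZCJ} X. Zhang, G. Caire, and M. Ji, ``Taming subpacketization without sacrificing communication: A packet type-based framework for D2D coded caching,'' arXiv:2602.12220, 2026.

\bibitem{CHWW} M. Cheng, Y. Huang, Y. Wu, and J. Wang, ``Fundamental limits of coded caching with fixed subpacketization,'' arXiv:2510.22145, 2025.

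\bibitem{FW} P. Frankl and R. M. Wilson, ``Intersection theorems with geometric consequences,'' \emph{Combinatorica}, vol. 1, 1981.

\bibitem{Alon} N. Alon, ``The Shannon capacity of a union,'' \emph{Combinatorica}, vol. 18, 1998.

\bibitem{LS} E. Lubetzky and U. Stav, ``Nonlinear index coding outperforming the linear optimum,'' \emph{IEEE Trans. Inf. Theory}, vol. 55, 2009.

\bibitem{Efremenko} K. Efremenko, ``3-query locally decodable codes of subexponential length,'' in \emph{Proc. ACM STOC}, 2009.

\bibitem{MN} M. A. Maddah-Ali and U. Niesen, ``Fundamental limits of caching,'' \emph{IEEE Trans. Inf. Theory}, vol. 60, 2014.

\bibitem{Wilson} R. M. Wilson, ``A diagonal form for the incidence matrices of $t$-subsets vs.\ $k$-subsets,'' \emph{European J. Combin.}, vol. 11, 1990.

\bibitem{BHP} R. C. Baker, G. Harman, and J. Pintz, ``The difference between consecutive primes, II,'' \emph{Proc. London Math. Soc.}, vol. 83, 2001.

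\end{thebibliography}

\end{document}
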